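\documentclass[paper=a4, pagesize, english, DIV=calc]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{babel}
\addtokomafont{sectioning}{\rmfamily}
\usepackage{mathptmx,amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\NN{\mathbb{N}}
\newcommand\NP{\mathsf{NP}}
\newcommand\PP{\mathsf{P}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}

\title{A Polynomial-Time $(3/2+\epsilon)$-Approximation for Scheduling with
Interval Assignment Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In makespan scheduling with interval restrictions, the machines are
  linearly ordered, and each job has a machine-independent length and may run
  on an interval of machines. Unlike the tree-hierarchical case, this problem
  has no PTAS unless $\PP=\NP$, and the best published approximation ratio is
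  $2-1/24$. For every fixed $\epsilon>0$, we give a deterministic
  $(3/2+\epsilon)$-approximation that runs in polynomial time. Job lengths
  and intervals are arbitrary.
\end{abstract}

\section{Introduction}

An instance of scheduling with \emph{assignment restrictions} has $n$ jobs and
$m$ machines. Job $j$ has a length $p_j\in\NN$ and must be placed on a machine
from a given set $M_j$. We want to minimize the \emph{makespan}, the largest
total length placed on one machine. For arbitrary sets, Lenstra, Shmoys and
Tardos~\cite{LST} gave a $2$-approximation and showed that no ratio below
$3/2$ is possible unless $\PP=\NP$.

We study \emph{interval restrictions}, where
$M_j=\{\alpha_j,\dots,\omega_j\}$ for all $j$. After giving a PTAS for
tree-hierarchical restrictions, Schwarz~\cite{Schwarz} asked how well this
case can be approximated.

\paragraph{Related results}

Approximation schemes exist for nested sets~\cite{MSW,EL}, for
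tree-hierarchical sets~\cite{Schwarz,EL}, and more generally when the
job--machine incidence graph has bounded rankwidth~\cite{JMS}. Intervals are
harder: Maack and Jansen~\cite{MJ} ruled out a PTAS, and Maack, Pukrop and
Rodriguez Rasmussen~\cite{MPR} raised the lower bound to $9/8$, both assuming
$\PP\neq\NP$.

On the positive side, Schwarz~\cite{SchwarzThesis} obtained the ratio
$2-2/\max_j p_j$ for intervals. The first constant below $2$, namely $2-1/24$,
is from~\cite{MPR}; to our knowledge it is the best published ratio in
polynomial time. For arbitrary sets, the line of work started by
Svensson~\cite{Svensson} gives the ratio $11/6+\epsilon$ in quasi-polynomial
time~\cite{JR}.

\paragraph{Contribution of this note.}

We prove the following.

\begin{theorem}\label{thm:main}
  For every fixed $\epsilon>0$, scheduling with interval restrictions admits a
  deterministic $(3/2+\epsilon)$-approximation in polynomial time. The degree
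  of the polynomial depends on $\epsilon$.
\end{theorem}

Scale the optimum to $1$ and call a job big if it is longer than $1/2$.
Replacing a big job by any other one leaves a load of at most $3/2$. So we can
treat big jobs as unit jobs, and schedule them with a dynamic program in the
style of Baptiste~\cite{Baptiste}. The other jobs can be followed by a small
automaton, provided they have some room to spare.

The difficulty is that exchanging big jobs uses up this room. We show that
where it does, two big jobs can share a machine, which frees another one. The
lengths of these jobs matter again, so they must be tracked separately, and
their intervals may have logarithmically many different scales. One machine
number per scale would give quasi-polynomially many states. We prove that at a
typical machine, $O(\log(n+m))$ bits describe all scales together. At the
other machines, the fine scales are only needed inside intervals that are
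filled by their own jobs. There the coarse scales can be set aside.

Keeping constant precision per scale is the idea of exponential
histograms~\cite{DGIM}, and approximate job profiles were used in a
quasi-polynomial dynamic program by Im et al.~\cite{ILMT}.
Lemma~\ref{lem:packing} is a packing condition of Carleson's type.

\section{Rounding and simplifying the instance}

Let $1/\epsilon\geq4$ be an integer. Constants and $O(\cdot)$ depend only on
$\epsilon$, and logarithms are binary. By binary search and scaling, it
suffices to find a schedule of length at most $3/2+5\epsilon$ whenever one of
length at most $1$ exists. In this section we assume that it exists and derive
a structured solution from it. The algorithm will not need to know that
solution.

For a job set $X$ and an interval $I$ of machines, let
$X(I)=\{j\in X: M_j\subseteq I\}$. By Hall's theorem, the jobs of $X$ can be
matched to a given collection of places on their machines if and only if every
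interval $I$ contains at least $|X(I)|$ places.

\subsection{Making room}

A job with $p_j<\epsilon$ is \emph{tiny}. We cut it into
$\lceil np_j/\epsilon\rceil$ \emph{pieces} of size $\epsilon/n$, each with the
interval $M_j$. All other lengths are rounded down to multiples of
$\epsilon^2$. Such a job is \emph{big} if its rounded size exceeds $1/2$, and
\emph{medium} otherwise. Medium jobs with $|M_j|=1$ are \emph{fixed}. The
pieces form one \emph{small class}, and so do the non-fixed medium jobs of
each size. Let $K\leq1/\epsilon^2$ be the number of big sizes. We append
$m+2K+1$ machines that lie in no $M_j$, and call the new number of machines
$m$ again.

A \emph{slot} is a place for one job or piece on a machine. A slot for a small
class has the size of that class. For big jobs there are \emph{sized} slots,
which take a job of one particular size, and \emph{universal} slots, which
have size $1$ and take any big job. The \emph{load} of a machine is the total
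size of its slots and fixed jobs.

Suppose all loads are at most $3/2+2\epsilon$ and everything is matched to
slots. The pieces define a fractional assignment of the tiny jobs, which we
can round at an additive cost of $\epsilon$~\cite{LST}. With the original
lengths, the makespan is then at most
$(1+\epsilon)(3/2+2\epsilon)+\epsilon\leq3/2+5\epsilon$. So we only have to
find suitable slots.

\begin{lemma}\label{lem:layout}
  There are constants $0<\eta\leq1$ and $c,L\in\NN$ for which the following
  exist: slots with all loads at most $3/2+2\epsilon$ and at most one
  universal slot per machine, a matching of the big jobs to slots, and a
  partition of the machines into $z$ consecutive \emph{blocks}, $z$ a power of
  two, such that:
  \begin{enumerate}
  \item[(a)] For every small class $X$, every interval $I$ has at least
    $\max\{|X(I)|,(1+\eta)|X(I)|-c\}$ slots for $X$.
  \item[(b)] Every block has an empty universal slot and two empty sized slots
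    of each big size.
  \item[(c)] Call a job on a sized slot \emph{local} if $M_j$ lies within one
    block. Every block has at most $L$ sized slots that do not hold a local
    job, and every machine is in $M_j$ for at most $L$ local jobs.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Take a schedule of length at most $1$. Let $s_i$ be the total size of the
  non-fixed medium jobs on machine $i$. Call $i$ \emph{critical} if it has a
  big job of size $q$ and $s_i>q-1/2$. The \emph{signature} of a machine with
  $s_i>0$ consists of the set of sizes of these medium jobs, the size of its
  big job if any, and whether it is critical. There are $O(1)$ signatures.

  Split the machines of each signature, from left to right, into groups of
  eight, ignoring a remainder. We choose one machine from each group so that
  any two chosen machines have distance at least $3$. This is possible by
  Haxell's theorem~\cite{Haxell}: if disjoint vertex classes in a graph of
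  maximum degree $\Delta$ have size at least $2\Delta$, some independent set
  meets all of them. Here $\Delta=4$.

  Big jobs get universal slots unless stated otherwise, which gives loads of
  at most $3/2$. Some chosen machines become \emph{donors}, which receive one
  extra medium slot of a size from their signature. Every chosen machine that
  is not critical is a donor. Its load is at most $1+1/2$ if it has no big
  job, and at most $1+(1-q)+s_i\leq3/2$ otherwise.

  For a critical signature with big size $q$, split the chosen machines into
  consecutive triples $u<v<w$, ignoring a remainder. Let $j$ be the big job on
  $v$.
  \begin{itemize}
  \item If $M_j$ contains neither $u$ nor $w$, then $j$ gets a sized slot on
    $v$, and $v$ is a donor.
  \item Otherwise, say $u\in M_j$. Move $j$ to $u$, and move every non-fixed
    medium job of $u$ to a machine in $\{u-1,u+1\}$ on which it may run. The
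    big jobs on $u-1,u,u+1$ get sized slots. Machine $u$ has load at most
    $1-s_u+q<3/2$. Its neighbours gain at most $s_u\leq1-q<1/2$. We call $v$
    \emph{freed}; it has no big job and load below $1/2$.
  \end{itemize}
  By the choice of machines, these changes do not interfere with each other.
  The freed machines of each signature alternately become donors and
  \emph{spares}.

  Each non-fixed medium job gets a slot where it now is. The donors of a
  signature take their extra sizes cyclically from the signature. Any two
  consecutive triples contain a donor. Hence, for a constant $c_0$, any $c_0$
  consecutive machines of a signature include an extra slot of each of its
  sizes. A machine originally had at most $1/\epsilon$ medium jobs, so (a)
  holds for the medium classes. Each machine also gets slots for the pieces of
  its at most $n$ tiny jobs, and $n$ further ones. This adds at most
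  $2\epsilon$ to its load. It has at most $2n/\epsilon$ pieces, so (a) holds
  for them too.

  Declare enough of the appended machines to be spares that there are
  $(2K+1)z$ spares, with $z$ a power of two. End a block at every $(2K+1)$-th
  spare, and extend the last block to machine $m$. Each spare has room for one
  slot of size at most $1$, which gives (b).

  For (c), fix a block and a signature. The block contains $O(1)$ freed
  machines of the signature. A triple of the second kind creates at most four
  sized slots, all in $\{u-1,\dots,w+1\}$, and these ranges are disjoint. So
  such triples create $O(1)$ sized slots in the block. The jobs $j$ from
  triples of the first kind have disjoint intervals. At most one of them
  covers a given machine, and at most two meet the block without lying in it.
\end{proof}

\subsection{Grouping the big jobs}

We fix the objects of Lemma~\ref{lem:layout} and number the blocks from $1$ to
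$z$. A \emph{cell} of \emph{level} $k$ is a set of blocks
$\{a2^k+1,\dots,(a+1)2^k\}$ within this range; we also regard it as an
interval of machines. For a set of blocks, $|\cdot|$ counts blocks. For a
machine interval $I$, $\|I\|$ is the number of blocks contained in it.

Let $\len(Q)$ be the number of machines in a cell $Q$. The \emph{anchor} of
$Q$ is its unique machine whose number is divisible by the highest power of
two. That power exceeds $\len(Q)/2$. The anchor of a cell of positive level is
also the anchor of one of its halves.

Put $A=6L+4$. Suppose that for a big job $j$, the interval $M_j$ contains the
anchors of at least $A$ cells of some level. Take the highest such level $k$,
and let $Q_1,\dots,Q_r$ be these cells in order. Then $r\leq3A$, since
otherwise $M_j$ would contain $A$ whole cells of level $k+1$. The \emph{type}
$\tau$ of $j$ consists of its size and $Q_1,\dots,Q_r$. We call $k$ the level
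of $\tau$, and $Q_3,\dots,Q_{r-2}$ its \emph{inner} cells.

Let $x_i$ be the anchor of $Q_i$. Let $x_0$ and $x_{r+1}$ be the anchors of
the two neighbouring cells, or $0$ and $m+1$ if these do not exist. Since
anchors are nested, the jobs of type $\tau$ are exactly the jobs of its size
with
\begin{equation}\label{eq:box}
  x_0<\alpha_j\leq x_1,\qquad x_r\leq\omega_j<x_{r+1}.
\end{equation}

Let $H$ be the set of jobs on universal slots, and $T$ the set of jobs on
sized slots that have a type. The remaining big jobs are \emph{pinned}. The
interval of a pinned job meets at most $A+1$ blocks, so by (c) every machine
is in $M_j$ for at most $(2A+2)L$ pinned jobs. Sized slots that hold no pinned
job are \emph{pool slots}. A block has at most $L$ of them.

\begin{lemma}\label{lem:frames}
  The jobs of $T$ can be rematched to pool slots so that each job is in an
  inner cell of its type, and one pool slot of each size remains empty in
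  every block.
\end{lemma}

\begin{proof}
  Fix a size and set aside one empty slot per block. Consider the jobs whose
  inner cells all lie in an interval $I$ of blocks. Their levels satisfy
  $2^k\leq|I|/(A-4)$, and their present slots are within $3\cdot2^k$ blocks of
  $I$. So at most $6L|I|/(A-4)=|I|$ of these slots are outside $I$. There are
  $|I|$ further empty slots in $I$, so Hall's condition holds.
\end{proof}

Let $n(\tau,Q)$ count the jobs of $T$ of type $\tau$ that are now in the inner
cell $Q$. Put $n(\tau)=\sum_Qn(\tau,Q)$ and $n(Q)=\sum_\tau n(\tau,Q)$. Then
\begin{equation}\label{eq:mass}
  \sum_{Q\subseteq Y}n(Q)\leq L|Y|\qquad\text{for every set $Y$ of blocks.}
\end{equation}

We round these numbers so that they are cheap to store. Form a graph on the
cells by joining each cell to its two halves and to its neighbours on the same
level. Its maximum degree is at most $5$; let $d$ be its metric. Define
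\[
  G(Q)=\max_P\, n(P)\,16^{-d(P,Q)},\qquad \delta=\frac1{200KLA^2}.
\]
(If $K=0$ there is nothing to round.) Let $u(Q)$ be the largest power of two
not exceeding $\max\{1,\delta G(Q)\}$. Round $n(\tau,Q)$ down to a multiple
$\beta(\tau,Q)$ of $u(Q)$. This loses at most $\delta G(Q)$. Also
$\beta(\tau,Q)/u(Q)\leq2/\delta$, and $\log u$ differs by $O(1)$ between
adjacent cells. The \emph{budget} of $\tau$ is
$\beta(\tau)=\sum_Q\beta(\tau,Q)$.

A type of level $k$ is \emph{heavy} if $\beta(\tau)>\delta2^k$, and
\emph{thin} otherwise. We select $\beta(\tau)$ \emph{candidates} from each
type. For a heavy type, they are arbitrary jobs from $T$. For a thin type,
they are the $\beta(\tau)$ lowest-numbered jobs of the type, whether these are
in $T$ or in $H$. Let $H_0$ consist of the big jobs that are neither pinned
nor candidates, and let $U(I)$ be the number of universal slots in $I$.

\begin{lemma}\label{lem:slack}
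  Every interval $I$ of machines satisfies $|H_0(I)|+\|I\|/2\leq U(I)$.
\end{lemma}

\begin{proof}
  We first show that $\sum_{Q\subseteq Y}G(Q)\leq10L|Y|$ for every interval
  $Y$ of blocks. Let $Y'$ be $Y$ extended by $|Y|$ blocks on each side. Cells
  $P\subseteq Y'$ contribute at most
  $\sum_Pn(P)\sum_{i\geq0}(5/16)^i\leq6L|Y|$ by~\eqref{eq:mass}. If
  $P\not\subseteq Y'$, $Q\subseteq Y$ and $i=d(P,Q)$, then $|P|\leq2^i|Q|$ and
  $2^{i+1}|Q|>|Y|$. Therefore $n(P)16^{-i}\leq2L|Q|^2/|Y|$. Summing over all
  $Q\subseteq Y$ gives at most $4L|Y|$.

  By (b), $|H(I)|+\|I\|\leq U(I)$. It remains to show that $|T(I)|$ exceeds
  the number of candidates inside $I$ by at most $\|I\|/2$. Only types with
  $\{x_1,\dots,x_r\}\subseteq I$ matter. A cell is inner for at most $9KA^2$
  types, so their total rounding loss $\sum(n(\tau)-\beta(\tau))$ is at most
  $90\delta KLA^2\|I\|$.

  There is no further loss for a heavy type, or for a type all of whose jobs
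  are inside $I$. Any other type loses at most $\beta(\tau)\leq\delta2^k$
  more. For such a type, \eqref{eq:box} shows that an end of $I$ determines
  $Q_1$ or $Q_r$. So there are at most $6KA$ of them on each level, and only
  levels with $2^k\leq\|I\|$ occur. They lose at most $12\delta KA\|I\|$. The
  two losses add up to at most $\|I\|/2$.
\end{proof}

\subsection{Tight intervals}

We now measure how expensive it is to describe the types around a block. Put
$\ell(Q)=\log\len(Q)/\log m\in[0,1]$, and let $Q^+$ be the right neighbour of
$Q$ on its level. The \emph{weight} $w(Q)\in[0,2]$ is the sum of two terms.
The first is $1$ if $Q$ is an inner cell of a heavy type, and $0$ otherwise.
The second is $|\ell(Q)-\ell(Q^+)|$, or $0$ if there is no $Q^+$.

\begin{lemma}\label{lem:packing}
  For every interval $Y$ of blocks, $\sum_{Q\subseteq Y}w(Q)|Q|=O(|Y|)$.
\end{lemma}

\begin{proof}
  The inner cells of a heavy type have total size at most $3An(\tau)/\delta$.
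  If one of them is in $Y$, all are within $3A|Y|$ blocks of $Y$. So
  by~\eqref{eq:mass} the first terms contribute $O(|Y|)$.

  For the second terms, split $Y$ into maximal cells. We may thus assume that
  $Y$ is a cell, of level $h$. If $P$ is the smallest cell containing both $Q$
  and $Q^+$, then
  $|\ell(Q)-\ell(Q^+)|\leq2\ell(P)-\ell(Q)-\ell(Q^+)$. Each $P\subseteq Y$ of
  level above $k$ plays this role for exactly one pair of level $k$. Let $S_k$
  be the sum of $\ell$ over the cells of level $k$ in $Y$. The second terms on
  level $k$ then sum to at most $2\sum_{k<i\leq h}S_i-2S_k+3$, where the $3$
  accounts for the first and the last cell. Multiply by $2^k$ and sum over
  $k\leq h$. The coefficient of $S_i$ is $2(2^i-1)-2\cdot2^i<0$, so the total
  is at most $6|Y|$.
\end{proof}

A cell $Q$ is \emph{near} a block $y$ if $\dist(y,Q)\leq4A|Q|$, with distance
measured in blocks. Let $W_k(y)$ be the total weight of the cells of level $k$
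near $y$. We need a smoothed sum of these numbers. With
$\varphi(x)=\min\{1,\max\{0,4A+1-x\}\}$, put
\[
  \Delta_k(y)=\sum_{Q\text{ of level}\ \geq k}
     w(Q)\,\varphi\bigl(\dist(y,Q)/|Q|\bigr).
\]
On level $i$, only $O(1)$ terms are nonzero at $y$ or $y'$, and each changes
by at most $2|y-y'|/2^i$. Hence
\begin{equation}\label{eq:lip}
  |\Delta_k(y)-\Delta_k(y')|=O(|y-y'|/2^k).
\end{equation}
The \emph{cost} of a type of level $k$, and of its candidates, is
$\lceil\Delta_k(y)\rceil$, where $y$ is the first block of $Q_1$.

Next we move as many expensive candidates as possible to universal slots.
Start with $E=H_0$ and go through the candidates in order of decreasing cost.
Add a candidate to $E$ if $|E(I)|\leq U(I)$ still holds for all $I$
afterwards. Otherwise call it \emph{diverted}. Let $E_p$ be the set $E$ after
all candidates of cost at least $p$ have been considered. From now on $E$
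denotes the final set.

An interval $I$ is \emph{tight} for $E_p$ if $|E_p(I)|=U(I)$. If two tight
intervals intersect, their union is tight, because $|E_p(\cdot)|$ is
supermodular on intersecting intervals. A \emph{$p$-zone} is a maximal tight
interval $F$ for $E_p$ with $\|F\|\geq1$, and a \emph{zone} is a $p$-zone for
some $p\geq0$. The $p$-zones are disjoint, and each lies in a $p'$-zone for
every $p'<p$. So the zones form a laminar family. All of them are tight for
$E$.

A diverted job of cost $p$ lies inside a $p$-zone. This zone contains the
anchors $x_1,\dots,x_r$, so it is the same for all diverted jobs of a type
$\tau$. We call it the \emph{home} of $\tau$. Types without diverted jobs are
ignored from now on. A zone $F$ \emph{sees} a type $\tau$ of level $k$ if $F$
is contained in the home of $\tau$ and $2^k\leq\|F\|$. Put
$h(F)=\lfloor\log\|F\|\rfloor$.

\begin{lemma}\label{lem:depth}
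  Let $F$ see a type $\tau$ of level $k$. Let $y$ be a block that meets $F$ or
  is adjacent to it, and suppose that the cell $Q_1$ of $\tau$ is near $y$.
  Then $\sum_{i=k}^{h(F)}W_i(y)=O(1)$.
\end{lemma}

\begin{proof}
  Let $p$ be the cost of $\tau$, and put $h=h(F)$ and $b=\Delta_{h+1}(y)$.
  Since $F$ is contained in a $p$-zone, it is a $p'$-zone for some $p'\geq p$.
  By Lemma~\ref{lem:slack}, at least $\|F\|/2$ candidates of cost at least $p$
  lie inside $F$. A type has at most $n(\tau)$ candidates. So
  by~\eqref{eq:mass}, the inner cells of their types cover at least
  $\|F\|/(2L)$ blocks of $F$. By~\eqref{eq:lip}, each such block $y'$ has
  $\Delta_0(y')\geq p-O(1)$ and $\Delta_{h+1}(y')\leq b+O(1)$.

  On the other hand, sum the nonnegative numbers
  $\Delta_0(y')-\Delta_{h+1}(y')$ over all blocks $y'$ in $F$. A cell $Q$
  contributes $O(w(Q)|Q|)$, and only cells within $O(\|F\|)$ blocks of $F$
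  contribute. By Lemma~\ref{lem:packing} the sum is $O(\|F\|)$. It follows
  that $p\leq b+O(1)$. Finally,
  $\sum_{i=k}^hW_i(y)\leq\Delta_k(y)-b\leq p+O(1)-b$ by~\eqref{eq:lip}.
\end{proof}

\section{The algorithm}

We describe a process that scans the machines and chooses their slots. We then
give a dynamic program that finds a successful scan while storing only parts
of its states. Throughout, $N$ denotes $n+m$.

\subsection{Counting slots for the small classes}

\begin{lemma}\label{lem:small}
  For each small class $X$, we can construct in polynomial time a
  nondeterministic automaton that reads the numbers $s_1,\dots,s_m\leq
  3n/\epsilon$ of slots for $X$ on the machines. It accepts if condition (a)
  of Lemma~\ref{lem:layout} holds for $X$. If it accepts, then $X$ can be
  matched to the slots.
\end{lemma}

\begin{proof}
  Number the slots $1,\dots,Z$ from left to right, and let $\pi(y)$ be the
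  machine of slot $y$. Put $\pi(y)=0$ for $y\leq0$ and $\pi(y)=m+1$ for $y>Z$.
  Let $X(a,b)$ be the number of members of $X$ inside the open interval
  $(a,b)$. Hall's condition says that
  \begin{equation}\label{eq:hall}
    X(\pi(y),\pi(y'))<y'-y\qquad\text{for }0\leq y<y'\leq Z+1.
  \end{equation}
  Let $D=\lceil16(4+c)/\eta\rceil$, and choose $\kappa=O(\log N)$ with
  $4^\kappa>3nm/\epsilon$.

  For each $k\leq\kappa$ and each multiple $y$ of $u=4^k$, the automaton
  guesses bounds $\lambda_k(y)\leq\pi(y)\leq\rho_k(y)$. It reads one slot at a
  time. After $\sigma$ slots it stores $\sigma$, the current machine, and the
  bounds with $|y-\sigma|\leq2Du$. It verifies the bounds for $y$ when it
  reads slot $y$. It checks $\lambda_k(y)=0$ for $y\leq0$ at the start, and
  $\rho_k(y)=m+1$ for $y>Z$ at the end. For stored pairs it requires
  \begin{align*}
    X(\lambda_0(y),\rho_0(y'))&<y'-y&&\text{if }0<y'-y\leq D,\\
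    X(\lambda_k(y),\rho_k(y'))&\leq y'-y-2u&&
       \text{if }k\geq1\text{ and }Du/8\leq y'-y\leq Du.
  \end{align*}
  These tests imply~\eqref{eq:hall}. Indeed, if $y'-y>D$, take $k\geq1$ with
  $Du/8<y'-y\leq Du/2$, and round $y$ down and $y'$ up to multiples of $u$.
  This increases $y'-y$ by less than $2u$.

  We restrict the guesses to keep the automaton small. On levels $0$ and
  $\kappa$ they are arbitrary. For $0<k<\kappa$, let $y^-$ and $y^+$ be
  obtained by rounding $y-Du$ down and $y+Du$ up to multiples of $4u$. Let
  $V(y)$ be the open interval $(\lambda_{k+1}(y^-),\rho_{k+1}(y^+))$. We
  require $|X(V(y))|\leq(4D+8)u$. Both bounds for $y$ must be taken from the
  \emph{grid} of $y$, which consists of
  \begin{itemize}
  \item the bounds of level $k+1$ for indices within $(D+4)u$ of $y$, and
  \item every $u$-th left end and every $u$-th right end, in sorted order, of
    the members of $X(V(y))$.
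  \end{itemize}
  The grid has $O(1)$ points and is determined by stored bounds of level
  $k+1$. So there are $N^{O(1)}2^{O(\kappa)}$ states, and we can list them.

  Now assume (a). Guess exactly on levels $0$ and $\kappa$. On the other
  levels, from the top down, take the closest grid points below and above
  $\pi(y)$. We claim that for $0<y'-y\leq Du$,
  \begin{equation}\label{eq:err}
    X(\lambda_k(y),\rho_k(y'))\leq X(\pi(y),\pi(y'))+2u.
  \end{equation}
  The right end of $V(y)$ is in the grid of $y'$ and is at least $\pi(y')$.
  Symmetrically, the left end of $V(y')$ is in the grid of $y$ and is at most
  $\pi(y)$. Hence $(\lambda_k(y),\rho_k(y'))\subseteq V(y)\cap V(y')$. Among
  the members of $X$ inside this interval, fewer than $u$ start in
  $(\lambda_k(y),\pi(y)]$, and fewer than $u$ end in $[\pi(y'),\rho_k(y'))$.
  This proves~\eqref{eq:err}.

  As $y^+-y^-\leq4Du$, inequality~\eqref{eq:err} on level $k+1$ gives the
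  required bound on $|X(V(y))|$. By (a),
  $X(\pi(y),\pi(y'))\leq(y'-y+c)/(1+\eta)$. For $y'-y\geq Du/8$, this is at
  most $y'-y-4u$ by the choice of $D$. So all tests succeed.
\end{proof}

\subsection{States and moves}

\emph{Boundary} $t\in\{0,\dots,m\}$ lies between machines $t$ and $t+1$. The
interval $(a,b]=\{a+1,\dots,b\}$ has the boundaries $a$ and $b$ as its
\emph{ends}, and those strictly between them as its \emph{interior}. The scan
chooses its own blocks; in its states, a cell is just an interval of block
numbers. A \emph{state} at boundary $t$ contains:
\begin{itemize}
\item a state of each automaton from Lemma~\ref{lem:small};
\item a set $\Pi$ of pairs $(j,i)$, with $j$ big, $i\in M_j$ and
  $\alpha_j-1\leq t\leq\omega_j$;
\item the number $y$ of finished blocks;
\item for each big size $q$, a \emph{balance} $B_q$ and \emph{marks}
  $\mu_{q,k}$ for $0\leq k\leq\log m$;
\item a multiset of \emph{requests} $(q,Q,\beta)$, each asking for $\beta$
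  pool slots of size $q$ in the cell $Q$;
\item a multiset of \emph{bundles}.
\end{itemize}
A bundle consists of a set $C$ of big jobs of one size, an interval $[x,x']$
of machines contained in $M_j$ for all $j\in C$, an interval $[f,g]$ of block
numbers, a budget $\beta$, and two flags. If $|C|>\beta$, it may also have a
nonnegative counter. There are five kinds of \emph{moves}.

\begin{enumerate}
\item \emph{Advance} from boundary $t-1$ to $t$. Choose small slots, pool
  slots and at most one universal slot for machine $t$. It also gets a sized
  slot for each pair $(j,t)\in\Pi$. Its load must be at most $3/2+2\epsilon$.
  The automata read their numbers of slots, and the pairs $(j,i)$ with
  $t\in M_j$ must be the same before and after the move. Each pool slot of
  size $q$ decreases $B_q$ by one.

  The move may also finish a block, increasing $y$. In that case, go through
  the cells $Q$ that end with this block, in order of increasing level $k$.
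  Delete each request $(q,Q,\beta)$ and add $\beta$ to $B_q$; then require
  $B_q\leq\mu_{q,k}$ for all $q$. After all these cells, reset the marks of
  their levels to $\mu_{q,k}=2^k\lfloor B_q/2^k\rfloor$.
\item \emph{Open} a bundle with both flags unset. Add requests of its size for
  cells in $[f,g]$, with total number $\beta$.
\item \emph{Check} a bundle. Set its first flag if $x\leq t$ and $y<f-1$, or
  set its second flag if $t\leq x'$ and $y\geq g$.
\item \emph{Close}, that is delete, a bundle with both flags set.
\item \emph{Divert} a job $j$. This is allowed if $j$ occurs in $\Pi$, or if
  $j\in C$ for a bundle with $|C|\leq\beta$. It is also allowed if $j\in C$
  for a bundle whose counter is below $\beta$; the counter then increases by
  one.
\end{enumerate}

A \emph{run} starts at boundary $0$, with the automata in initial states and
with $y$, all balances and all marks zero. It ends at boundary $m$ with the
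automata accepting. There are no requests or bundles at either end. A sequence
of moves \emph{serves} a job set $S$ if each $j\in S$ is either diverted
exactly once or assigned to its own universal slot in $M_j$, created by the
sequence, and no other job is diverted.

\begin{lemma}\label{lem:sound}
  If a run serves all big jobs, then all big jobs and all small classes can be
  matched to its slots.
\end{lemma}

\begin{proof}
  The small classes are covered by Lemma~\ref{lem:small}. A pair $(j,i)$ that
  occurs in $\Pi$ is present at all boundaries from $\alpha_j-1$ to
  $\omega_j$, so machine $i$ has a slot for $j$.

  While a cell $Q$ is scanned, its mark is at most the balance at the start of
  $Q$. So its test shows that the requests of size $q$ for cells in $Q$ do not
  exceed the pool slots of size $q$ in $Q$. The cells are laminar, so all
  requests can be given distinct slots in their cells. The two flags of a
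  bundle certify that blocks $f,\dots,g$ lie within $[x,x']$. Hence all its
  jobs can use its $\beta$ slots, and at most $\beta$ jobs are diverted to it.
\end{proof}

\subsection{Dynamic programming}

Number the big jobs $1,2,\dots$ by nondecreasing $\omega_j$, and put
$\omega_0=0$. Let
\[
  J(a,b,j)=\{j'\leq j: a<\alpha_{j'}\leq b\}.
\]
In Lemma~\ref{lem:code} we define a family $\Sigma$ of states that can be
listed in polynomial time. An \emph{entry} is a triple $(s,s',S)$, where
$s,s'\in\Sigma$ and $S$ is empty, a single big job, or a set $J(a,b,j)$. The
algorithm computes all entries that the following rules can derive.
\begin{enumerate}
\item[(R1)] Derive $(s,s',\emptyset)$ if $s=s'$ or a move of kind 1--4 leads
  from $s$ to $s'$.
\item[(R2)] Derive $(s,s',\{j\})$ if a move from $s$ to $s'$ diverts $j$ or
  creates a universal slot in $M_j$.
\item[(R3)] From at most four entries $(s_0,s_1,S_1),(s_1,s_2,S_2),\dots$ with
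  disjoint job sets, derive their concatenation with the union of these sets,
  if it is an entry.
\item[(R4)] From $(s,s',S)$, derive any entry obtained by adding the same
  bundles to $s$ and $s'$.
\end{enumerate}
There are polynomially many entries, and each rule can be tested in polynomial
time. Moves stay legal when further bundles are carried along unchanged. So
for every derived entry, some sequence of moves from $s$ to $s'$ serves $S$.
This sequence may pass through states outside $\Sigma$.

The algorithm looks for a derived entry that leads from the start of a run to
its end and has all big jobs as its set. By storing one derivation per entry,
it recovers the $m$ advance moves and thus the slots. Bipartite matching and
Lemma~\ref{lem:sound} then give the desired schedule.

\subsection{Finding the structured solution}

It remains to show that the algorithm finds such an entry if a schedule of
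length at most $1$ exists. We use the objects of Section~2, and first build a
run without diverting moves.

Its advance moves create the slots and blocks of Lemma~\ref{lem:layout} and
follow accepting computations of the automata. The set $\Pi$ lists the pinned
jobs with their machines. For each type $\tau$ with a diverted job, we open
one bundle. It has $[x,x']=[x_1,x_r]$, the blocks of the inner cells as
$[f,g]$, the budget $\beta(\tau)$, and requests for $\beta(\tau,Q)$ slots in
the inner cells $Q$. For a heavy type, $C$ consists of all jobs of the type.
For a thin type, $C$ consists of its candidates, and there is no counter. By
Lemma~\ref{lem:frames}, the balance falls by at least $|Q|$ between the start
of a cell $Q$ and its test. So all tests succeed.

\paragraph{Timing.}
Let $\tau$ have level $k$. A zone inside its home is \emph{blind} if it does
not see $\tau$. A blind zone contains no whole cell of level $k$. We choose
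four boundaries for $\tau$, none of them interior to a blind zone.

Take the boundaries from $x_0$ to $x_{r+1}-1$ that lie between the ends of the
home, ends included. If the first or last one is interior to a blind zone,
extend the range to the end of the maximal such zone. The result is the
\emph{span} of $\tau$. The bundle is opened at the first boundary of its span
and closed at the last. The span contains $\alpha_j-1$ and $\omega_j$ for
every diverted job $j$ of the type.

The first check takes place at the left end of $Q_2$. If that boundary is
interior to a blind zone, we use the right end of the maximal such zone, which
is interior to $Q_2$. The second check is placed in $Q_{r-1}$ in the same way.
Both checks are legal.

We add a \emph{root} above all maximal zones, which covers all machines and
sees no type. A \emph{context} is a zone or the root, and its \emph{children}
are the maximal zones below it. A \emph{stop} of a context $F$ is an end or
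interior boundary of $F$ that is not interior to a child. The part of the run
for $F$ visits the stops from left to right. Between two stops, it either
advances over one machine or executes the part of a child. The whole run is
the part for the root.

An opening, check or closing of $\tau$ at boundary $t$ is carried out by the
smallest zone that lies in the home and has $t$ in its interior. If there is
none, it is carried out by the home. This zone sees $\tau$ and has $t$ as a
stop. At each stop $t$, a context $F$ first performs its openings and checks,
then reaches the \emph{moment} $(F,t)$, and then performs its closings. We
note two consequences.
\begin{enumerate}
\item[(i)] During the part for $F$, a bundle is opened, checked or closed only
  if $F$ sees its type or its home lies in $F$.
\item[(ii)] Let $j$ be diverted, and let $M_j\subseteq F\subseteq$ the home of
  its type. Then $F$ sees that type, and its bundle is open at every moment
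  $(F,t)$ with $\alpha_j\leq t\leq\omega_j$.
\end{enumerate}

Consider any state before, between or after the moves that $F$ performs at a
stop. Delete the bundles that $F$ does not see, and give the counters
arbitrary values between $0$ and their budgets. We call the result a
\emph{view} of $F$.

\begin{lemma}\label{lem:code}
  Every view has a code of $O(\log N)$ bits, from which it can be recovered in
  polynomial time given only the instance.
\end{lemma}

\begin{proof}
  Let the view be at boundary $t$, and let $y$ be the block containing machine
  $\max\{t,1\}$. We write down $t$, $y$, the number of finished blocks, the
  automaton states, the $O(1)$ pairs in $\Pi$, and the balances. The mark
  $\mu_{q,k}$ is a multiple of $2^k$ that differs from $B_q$ by $O(2^k)$. So
  the marks take $O(1)$ bits per level.

  Every present bundle or request comes from a type whose span contains $t$.
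  The cells $Q_1,\dots,Q_r$ of such a type and their two neighbours are within
  $(3A+5)2^k\leq4A2^k$ blocks of $y$, so they are near $y$. Thus $O(1)$ bits
  per level tell which types, requests and flags are present. Cells near $y$
  on the same or on consecutive levels have $d$-distance $O(1)$. So we can
  store one value $\log u(Q)$, and all others by differences of size $O(1)$.
  The quotients $\beta(\tau,Q)/u(Q)$ are bounded. Hence all requests and
  budgets take $O(\log N)$ bits.

  If there are no bundles, we are done. Otherwise let $k_0$ be their lowest
  level. Their levels are at most $h(F)$, and Lemma~\ref{lem:depth} gives
  \begin{equation}\label{eq:cheap}
    \sum_{k=k_0}^{h(F)}W_k(y)=O(1).
  \end{equation}
  In particular only $O(1)$ bundles are heavy, and we write down their
  counters.

  By~\eqref{eq:box}, it remains to encode $O(1)$ anchors of cells near $y$ on
  each of these levels. Let $2^{e_k}$ be the smallest power of two that is at
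  least the number of machines in the cells of level $k$ near $y$. The
  sequence $e_k$ is nondecreasing and at most $1+\log m$, so its differences
  take $O(\log m)$ bits in unary. The lengths of these cells differ by a
  factor of at most $m^{W_k(y)}$. So each has length
  $\Omega(2^{e_k}m^{-W_k(y)})$, and its anchor is divisible by a power of two
  of that order. The anchor is also within $2^{e_k}$ of $t$. Therefore it has
  a self-delimiting code of $O(1+W_k(y)\log m)$ bits. By~\eqref{eq:cheap}, the
  sum over all levels is $O(\log N)$.
\end{proof}

We let $\Sigma$ consist of all well-formed states obtained by decoding strings
of this length. It has polynomial size and contains all views.

Now match $E$ to the universal slots from left to right, always taking the
unmatched job of lowest number among those with $\alpha_j$ at most the current
machine. This earliest-deadline rule succeeds because Hall's condition
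holds~\cite{Glover}. Zones are tight, so every universal slot in a zone gets a
job that lies inside the zone. The big jobs outside $E$ are pinned or
diverted.

\begin{lemma}\label{lem:complete}
  Let $a\leq b$ be stops of a context $F$, and let $S=J(a,b,j)$. Suppose that
  all jobs of $S$ lie inside $F$, and that all jobs of $S\cap E$ are matched
  in $(a,b]$. Give each type $\tau$ a counter value that leaves room, within
  $\beta(\tau)$, for its diverted jobs in $S$.

  Then the rules derive $(s,s',S)$. Here $s$ is the view of $F$ at the moment
  $(F,a)$ with the given counter values, and $s'$ is its view at $(F,b)$ with
  each value increased by the number of these jobs.
\end{lemma}

\begin{proof}
  We use lexicographic induction on $j$, on $b-a$, and on the number of zones
  below $F$. In each case the counter values are passed from left to right,
  and a bundle is opened with the current value. Moves that serve no job are
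  appended one at a time by (R1) and (R3).

  \emph{Case 1: a child $F'=(a',b']\subseteq(a,b]$ has $\omega_j\leq b'$.} The
  jobs of $J(a,a',j)\cap E$ end by $b'$ and do not lie inside $F'$, so they
  are matched in $(a,a']$. The jobs of $J(a',b',j)$ lie inside $F'$, and
  $J(b',b,j)$ is empty. So induction applies to $(a,a']$ and $(b',b]$ in $F$,
  and to $(a',b']$ in $F'$.

  Extend the last of these entries to the whole part for $F'$. By (i), the
  bundles that $F$ sees and $F'$ does not are the same at both ends of this
  part, and none of their jobs lies inside $F'$. Every bundle that is open at
  either end and seen by $F'$ is also seen by $F$. So (R4) turns the entry
  into one between views of $F$. Concatenate the three entries.

  From now on, every child in $(a,b]$ ends before $\omega_j$.

  \emph{Case 2: $j=0$ or $j\notin S$.} If $j=0$, there is no child in $(a,b]$,
  and (R1) and (R3) suffice. Otherwise $S=J(a,b,j-1)$, and we use induction.

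  \emph{Case 3: $j\in S\setminus E$.} Put $t=\min\{b,\omega_j\}$. This is a
  stop of $F$, and $S\setminus\{j\}=J(a,t,j-1)$. All jobs of this set that are
  in $E$ are matched in $(a,t]$. No child contains $M_j$, since it would lie
  in $(a,b]$ and reach $\omega_j$. So if $j$ is diverted, the home of its type
  is not within a child and hence contains $F$. By (ii), its bundle is present
  in the view at $(F,t)$. If $j$ is pinned, it occurs in $\Pi$. Apply
  induction to $(a,t]$, divert $j$ at $(F,t)$, and apply induction to the
  empty set $J(t,b,j-1)$.

  \emph{Case 4: $j\in S\cap E$ is matched on machine $t$.} As in Case 3, no
  child contains $M_j$. Hence no child contains machine $t$, and $t-1$ and $t$
  are stops. By the matching rule, every $j'<j$ in $E$ with
  $\alpha_{j'}\leq t$ is matched before $t$. So induction applies to
  $J(a,t-1,j-1)$ and to $J(t,b,j-1)$, and $J(t-1,t,j-1)$ has no job of $E$.

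  The jobs of this last set can use machine $t$, so their homes, if any, are
  not within a child. By (ii), or through $\Pi$, they can all be diverted at
  $(F,t)$. Doing so in increasing order gives an entry for $J(t-1,t,j-1)$.
  Concatenate four entries: the left one, the advance over $t$ with $\{j\}$,
  these diversions, and the right one.
\end{proof}

Apply Lemma~\ref{lem:complete} to the root, with $a=0$, $b=m$, all big jobs,
and all counters zero. This is allowed, since a type has at most $\beta(\tau)$
diverted jobs. The algorithm therefore finds the required entry, and returns a
schedule of length at most $3/2+5\epsilon$. Replacing $\epsilon$ by a value at
most $\epsilon/5$ proves Theorem~\ref{thm:main}. \qed

\section{Conclusion}

Interval restrictions can be approximated in polynomial time within any factor
above $3/2$, the classical hardness bound for arbitrary restrictions. We have
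not improved the lower bound of $9/8$ for intervals, and the degree of our
polynomial is far too large for practical use. It would be interesting to
reach $3/2$ exactly, or $3/2+\epsilon$ with a degree independent of
$\epsilon$.

A natural next class consists of the paths from a node to one of its ancestors
in a rooted tree of machines. It contains both intervals and tree-hierarchical
restrictions. Our proof does not cover it: both the splitting in
Lemma~\ref{lem:complete} and the counting of slots rely on a linear order.

\end{document}
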